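\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Prb}{\mathbb{P}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{titlepage}
\begin{center}
{\large\bf Worst-case consensus time in blinking networks under discontinuous nonlinear protocols}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.5in}

\begin{abstract}
Liu, Lu and Chen proved almost sure consensus for the protocol $\dot x=-L(t)g(x)$, where $g$ has slope bounded below and may jump, in a blinking network whose directed links are switched on independently with probability $p$. We determine how slow this convergence can be for $n$ agents, when there are no permanent links and the durations are bounded, independent and identically distributed. Speed is measured by the expected half-life of the disagreement, in the worst case over initial values and non-anticipating Filippov solutions. For $p=c/n$ with any fixed $c>0$, the half-life is $\Theta(\log n)$ for the linear protocol. Adding one upward jump of any height makes it $\Theta(n/\log n)$. Adding two sufficiently high jumps makes it $e^{\Theta(n)}$, provided the durations are also bounded away from zero. For the worst case over all protocols with slope at least one, where the jump heights may depend on $n$, we find a sharp threshold. If $p=\alpha\log n/n$ with $\alpha$ fixed, then the half-life is $\exp\{(\frac12+o(1))n^{1-\alpha}\}$ for $0<\alpha<1$, and it is bounded for $\alpha>1$.

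\bigskip
{\bf Key words:} multiagent systems, discontinuous protocol, blinking model, convergence time, lower bound, sharp threshold
\end{abstract}
\end{titlepage}

\section{Introduction}

Agents that communicate over intermittent links often have to reach a common value, and one needs to know how long this takes. A standard test case is the {\em blinking model} of Belykh, Belykh, \& Hasler (2004), in which each link is present with probability $p$, independently for different links and different time intervals. For the linear protocol
\[
\dot x_i=\sum_j a_{ij}(t)(x_j-x_i),\qquad i=1,\dots,n,
\]
such networks are well understood. Almost sure consensus is governed by the expected graph (Hatano \& Mesbahi, 2005; Tahbaz-Salehi \& Jadbabaie, 2008), and the speed can be estimated from second moments (Fagnani \& Zampieri, 2008; Hale \& Egerstedt, 2016). Convergence can be fast even if the individual graphs are far from connected.

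In Liu, Lu, \& Chen (2015), the authors studied the protocol
\begin{equation}\label{eqProtocol}
\dot x_i=\sum_j a_{ij}(t)\,[g(x_j)-g(x_i)],
\end{equation}
where $g$ is strictly increasing and may jump. For a fixed graph, they showed that all Filippov solutions reach consensus exactly when there is a spanning tree. For random switching, and $g$ with slope bounded below, they proved almost sure consensus when uniformly scrambling graphs occur infinitely often. A graph is scrambling if any two agents are adjacent or have a common in-neighbor. They applied this to a blinking model with directed links and random durations, using the fact that the complete graph has positive probability.

That probability is $p^{n(n-1)}$. Moreover, a typical graph is scrambling only if $p$ is at least of order $n^{-1/2}$, because a given pair of agents meets the condition with probability at most $2p+np^2$. One may therefore hope for a much better analysis of sparse networks. An upward jump only strengthens the attraction between two agents, so it is natural to guess that \eqref{eqProtocol} is about as fast as the linear protocol.

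Related work concerns quantizers and general monotone $g$. Ceragioli, De Persis, \& Frasca (2011) and Wei, Yi, Sandberg, \& Johansson (2017) proved convergence results for fixed graphs. The closest lower bound that we know is in Frasca (2012, Example 2), where a sliding solution of a quantized protocol takes time exponential in $n$. The graph there is fixed and specially designed, and the associated random walk also needs exponential time to reach the root. We are not aware of earlier lower bounds for discontinuous protocols in blinking networks.

In this paper, we show that the guess above is false, and we find the best guarantees that can replace it. For $p=c/n$, the worst-case expected half-life of the disagreement has order
\[
\log n,\qquad n/\log n,\qquad e^{\Theta(n)}
\]
when $g$ is the identity with, respectively, no jump, one jump, and two sufficiently high jumps added (Theorem \ref{thmSparse}). The durations are assumed bounded, and in the last case also bounded away from zero. The second case is the function used in the simulations of Liu, Lu, \& Chen.

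We then ask for a guarantee that holds uniformly over all $g$ with slope at least one, as the scrambling estimate does. Such a guarantee extends from $p\approx n^{-1/2}$ down to $p=\alpha\log n/n$ for every fixed $\alpha>1$. If $np\to\infty$ and $\limsup np/\log n<1$, then the best uniform bound is
\[
\exp\Big\{\Big(\frac12+o(1)\Big)ne^{-np}\Big\}
\]
(Theorem \ref{thmThreshold}).

Filippov solutions of \eqref{eqProtocol} are not unique. Our upper bounds hold for every solution that does not anticipate future graphs. Our lower bounds construct one such solution, so they limit any theorem that covers all Filippov solutions. They do not say that every solution is slow.

Section \ref{secPre} collects notation and tools. Section \ref{secMain} develops the deterministic estimates and states the two theorems. Section \ref{secApp} applies them to convergence rates, and Section \ref{secCon} concludes. The theorems are proved in the appendices.

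\section{Preliminaries}\label{secPre}

We write $\one$ for the all-ones vector, $\one_S$ for the indicator of a set $S$, and $y^{\pm}=\max(\pm y,0)$. Inequalities between vectors or matrices are entrywise. For $y\in\mathbb R^n$, let
\[
\bar y=\frac1n\sum_i y_i,\qquad V(y)=\max_iy_i-\min_iy_i,\qquad W(y)=\sum_i(y_i-\bar y)^2 .
\]
Then $V^2/2\le W\le nV^2$. Numbered statements of Liu, Lu, \& Chen (2015) refer to the arXiv version.

\subsection{Graph theory and matrix theory}

For a simple directed graph on $\{1,\dots,n\}$, put $a_{ij}=1$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. Let $A=[a_{ij}]$, $d_i=\sum_ja_{ij}$ and $L=\mathrm{diag}(d_i)-A$. A {\bf source} is a vertex with $d_i=0$. Let $R$ be the union of the strongly connected components that receive no edge from outside, and let $U$ be its complement. Every source belongs to $R$.

The {\bf backward walk} jumps from a vertex to each of its in-neighbors at rate one. Let $H_{ij}$ be the probability that the walk from $i$ first visits $R$ at $j$. Then $H\one=\one$, and $LHf=0$ on $U$ for every $f$. The maximum principle says that $Lf\le0$ on $U$ implies $f\le Hf$.

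The principal submatrix $L_U$, and each of its principal submatrices, has a nonnegative inverse. Define positive vectors on $U$ by
\[
\xi^{\top}=\one^{\top}L_U^{-1},\qquad \psi=L_U^{-1}\one,
\]
and put $\psi=0$ on $R$. Thus $\psi_i$ is the expected time to reach $R$ from $i$. Also $\sum_i\xi_i=\sum_i\psi_i$, and $\xi_i\ge1/d_i\ge1/n$.

\subsection{Nonsmooth analysis}

\begin{definition}
A function $g:\mathbb R\to\mathbb R$ belongs to $\mathcal A_1$ if $g(x)-x$ is nondecreasing and has finitely many discontinuities in each bounded interval.
\end{definition}

This is the class $\mathcal A$ of Liu, Lu, \& Chen under their Assumption 3, with the slope bound normalized to one.

\begin{example}
For $J>0$, the following functions belong to $\mathcal A_1$:
\[
g_0(x)=x,\qquad g_{1,J}(x)=x+J1_{\{x>1\}},\qquad g_{2,J}(x)=x+J1_{\{x>1\}}-J1_{\{x<-1\}} .
\]
\end{example}

A (Filippov) {\bf solution} of \eqref{eqProtocol} is a locally absolutely continuous $x$ for which there is a measurable {\bf output} $\gamma$ with
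\[
\dot x=-L(t)\gamma,\qquad \gamma_i\in[g(x_i-),g(x_i+)]\qquad\text{a.e.}
\]
Solutions exist for all $t\ge0$. Along each of them, $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing (Liu, Lu, \& Chen, 2015, Lemma 9).

The next lemma is a graph version of Kato's inequality, used as in the $L^1$ theory of nonlinear diffusion (Kato, 1972; Brezis \& Strauss, 1973).

\begin{lemma}\label{lemKato}
Let $y_i$ be absolutely continuous and let $\eta(t)\in\mathbb R^n$ be measurable. Suppose that, almost everywhere, $\dot y_i\le-(L\eta)_i$, and $y_i\eta_i>0$ whenever $y_i\ne0$. Then
\begin{equation}\label{eqKato}
\frac{d}{dt}y_i^+\le-(L\eta^+)_i-1_{\{y_i>0\}}(A\eta^-)_i\qquad\text{a.e.}
\end{equation}
If the hypotheses hold for all $i\in U$, and $\eta\le0$ on $R$, then
\begin{equation}\label{eqKatoSum}
\frac{d}{dt}\sum_{i\in U}\xi_iy_i^+\le-\sum_{i\in U,\ y_i>0}\xi_i(A\eta^-)_i\le0\qquad\text{a.e.}
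\end{equation}
\end{lemma}

\begin{proof}
Since $\dot y_i=0$ a.e. on $\{y_i=0\}$, the derivative of $y_i^+$ equals $1_{\{\eta_i>0\}}\dot y_i$ a.e. If $\eta_i>0$, this is at most $-(L\eta^+)_i-(A\eta^-)_i$. If $\eta_i\le0$, then $y_i\le0$ and the right side of \eqref{eqKato} is $(A\eta^+)_i\ge0$. This proves \eqref{eqKato}. If $\eta^+$ vanishes on $R$, then $\sum_{i\in U}\xi_i(L\eta^+)_i=\sum_{i\in U}\eta_i^+\ge0$, which gives \eqref{eqKatoSum}.
\end{proof}

For $g\in\mathcal A_1$, any solution and any level $\ell\in\mathbb R$, the lemma applies to
\begin{equation}\label{eqLevel}
y=x-\ell\one,\qquad \eta=\gamma-g(\ell+)\one,\qquad\text{and then}\quad \eta_j^-\ge(\ell-x_j)^+ .
\end{equation}

\subsection{Probability theory}

Let $\mathcal G(n,p)$ be the random directed graph in which each of the $n(n-1)$ edges is present independently with probability $p$. We use the Chernoff bounds, Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), and the following results. The first is Freedman's inequality for the martingale that reveals one edge at a time.

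\begin{lemma}[Freedman, 1975]\label{lemFreedman}
If adding or deleting one edge changes a function $F$ of $\mathcal G(n,p)$ by at most $C$, then $\Prb\{F\le\Exp F-t\}\le\exp\{-t^2/(2C^2n^2p+2Ct)\}$ for $t>0$.
\end{lemma}

\begin{lemma}[Erd\H{o}s, 1945]\label{lemLO}
The sum of a uniformly random subfamily of $B$ nonzero real numbers takes any given value with probability at most $2^{-B}\binom{B}{\lfloor B/2\rfloor}\le(B+1)^{-1/2}$.
\end{lemma}

\begin{lemma}[Cooper \& Frieze, 2012, Theorem 2, Remark 2 and Lemma 4]\label{lemCF}
Let $np=\alpha\log n$ with $\alpha>1$ fixed. With probability $1-o(1)$, the graph $\mathcal G(n,p)$ is strongly connected, all in-degrees and out-degrees are $\Theta(\log n)$, and all stationary probabilities of the simple random walk are $\Theta(1/n)$.
\end{lemma}

\section{Analysis of the consensus time}\label{secMain}

\subsection{Solutions on a fixed topology}

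The state of a source does not move. If it lies at a jump of $g$, however, the output of the source can be anywhere in the jump interval. Our lower bounds use only this freedom.

\begin{definition}
Let $g$ be $g_{1,J}$ or $g_{2,J}$, and let $x(0)\in[-1,1]^n$. A {\bf push} consists of a step function $P:[0,\infty)\to[0,J]$ and a vector $b\in[-1,1]^n$ such that $b_s\ne0$ only if $s$ is a source and $x_s(0)=\mathrm{sign}(b_s)$. For $g_{1,J}$ we also require $b\ge0$.
\end{definition}

\begin{lemma}\label{lemPush}
For each push there is a unique solution with $\gamma=x+Pb$ on $R$. For a fixed push it depends continuously on $x(0)$. Its excess output $w=\gamma-x$ satisfies
\begin{equation}\label{eqExcess}
-P\,Hb^-\le w\le P\,Hb^+\qquad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
No edge leads from a source to another vertex of $R$. So $x$ follows the linear protocol on $R$, and the prescribed outputs are admissible. On $U$ we have an upper semicontinuous differential inclusion with compact convex values and piecewise continuous forcing, which has a local solution (Filippov, 1988). Together these solve \eqref{eqProtocol}, so $x$ stays in $[-1,1]^n$ and extends to all times.

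Let $y$ and $\eta$ be the differences of the states and of the outputs of two such solutions. Then $\eta=y$ on $R$, and \eqref{eqKato} gives $\frac d{dt}\sum_{i\in U}\xi_iy_i^+\le C\max_{s\in R}|y_s(0)|$, where $C$ depends only on the graph. The same holds for $-y$. This proves uniqueness and continuity.

For almost every $t$, if $i\in U$ and $w_i>0$, then $x_i=1$ and $\dot x_i=0$. Hence $(Lw^+)_i\le(Lw)_i=-(Lx)_i\le0$. If $w_i\le0$, then $(Lw^+)_i\le0$ trivially. The maximum principle gives $w^+\le PHb^+$. The lower bound is proved in the same way.
\end{proof}

We call this the {\bf pushed solution}. For $b=0$ it is the solution of the linear protocol. A strong push has a very different effect: it rounds the harmonic function $Hb$ to its sign.

\begin{lemma}\label{lemRound}
Let $g=g_{2,J}$, $P\equiv J$ and $h=Hb$. If $J|h_i|\ge2+\sqrt J\psi_i$, then the pushed solution satisfies $x_i(t)=\mathrm{sign}(h_i)$ for all $t\ge2n/\sqrt J$.
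\end{lemma}

\begin{proof}
The claim is immediate on $R$. By symmetry it suffices to treat $i\in U$ with $h_i>0$. Let $\beta$ be the projection of $\mathbb R$ onto $[-1,1]$, so that $x_j=\beta(\gamma_j)$. The function $F(\theta)=\sum_{j\in U}\beta(Jh_j-1-\theta\psi_j)$ is continuous, nonincreasing, and equal to $-|U|$ for large $\theta$. Put
\begin{gather*}
\theta(t)=\min\{\theta\ge\sqrt J:F(\theta)\le-|U|+\sqrt J\,t\},\\
\zeta(t)=Jh-\one-\theta(t)\psi,\qquad z_j=\beta(\zeta_j).
\end{gather*}
For $j\in U$, the function $z_j$ is nondecreasing and starts at $-1$. The sum of these functions is $\min\{-|U|+\sqrt Jt,F(\sqrt J)\}$, so each of them is $\sqrt J$-Lipschitz. Therefore $\dot z_j\le\theta(t)=-(L\zeta)_j$ on $U$, while $\zeta\le\gamma$ on $R$. Applying \eqref{eqKatoSum} to $y=z-x$ and $\eta=\zeta-\gamma$ gives $z\le x$ on $U$. For $t\ge2n/\sqrt J$ we have $\theta(t)=\sqrt J$, and so $z_i(t)=1$.
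\end{proof}

In the other direction, the maximum must decrease if it is separated from the sources, whatever the protocol is.

\begin{lemma}\label{lemDrop}
Let $g\in\mathcal A_1$, and suppose that every vertex can be reached from a source by a path of length at most $D$, where $D\ge1$ is an integer. Let $x^*=\max_ix_i(0)$, and suppose that $x_s(0)\le x^*-\delta$ for every source $s$, where $\delta>0$. Then every solution satisfies, for $\tau>0$,
\[
\max_ix_i(\tau)\le x^*-\delta\theta^D,\qquad\text{where }\ \theta=\frac{\min(1,\tau)}{3D^2n^{D+2}} .
\]
The symmetric statement holds for the minimum.
\end{lemma}

\begin{proof}
Here $R$ is the set of sources. From any vertex, the backward walk reaches $R$ within $D$ jumps with probability at least $n^{-D}$. Hence $\sum_i\xi_i=\sum_i\psi_i\le Dn^{D+1}$.

Put $\ell_r=x^*-\delta\theta^r$. For $1\le r\le D$, let $I_r$ be the set of times at which some edge from $j$ to $i$ has $x_j\le\ell_{r-1}$ and $x_i>\ell_r$. The function $\sum_{i\in U}\xi_i(x_i-\ell_r)^+$ is initially at most $Dn^{D+1}\delta\theta^r$. By \eqref{eqKatoSum} and \eqref{eqLevel}, it is nonincreasing, and on $I_r$ it decreases at rate at least $\delta\theta^{r-1}/(2n)$. So $I_r$ has measure at most $2\theta Dn^{D+2}$, and some $t\in[0,\tau]$ lies in no $I_r$. At that time, induction on $r$ shows that vertices at distance $r$ from the sources have $x_i\le\ell_r$. Thus $\max_ix_i(\tau)\le\max_ix_i(t)\le\ell_D$.
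\end{proof}

\subsection{Consensus time in blinking networks with bounded mean degree}

We consider the generalized blinking model of Liu, Lu, \& Chen (2015, Section 4) without permanent links. The common link weight is absorbed into the unit of time.

\begin{assumption}\label{asModel}
The topology on $[t_k,t_{k+1})$ is $\mathcal G^k$, with Laplacian $L^k$, where $t_0=0$ and the $\mathcal G^k$ are independent copies of $\mathcal G(n,p)$. The durations $\Delta_k=t_{k+1}-t_k$ are independent, identically distributed, and independent of the graphs. They take values in a bounded interval $(0,\tau_1]$, and their law does not depend on $n$.
\end{assumption}

Fix $\tau_0>0$ with $q_0=\Prb\{\Delta_k\ge\tau_0\}>0$. We say that there is a {\bf dwell time} if $\tau_0$ can be chosen with $q_0=1$. This holds for the constant durations of the original blinking model. Let $\mathcal F_k$ be the $\sigma$-field generated by $(\mathcal G^j,\Delta_j)$, $j<k$.

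\begin{definition}
A random solution is {\bf non-anticipating} if $x(t_k)$ is $\mathcal F_k$-measurable for every $k$. Its {\bf half-life} is
\[
N=\min\{k:V(x(t_k))\le V(x(0))/2\}.
\]
Let $T_n(g)$ be the supremum of $\Exp N$ over all initial values and all non-anticipating solutions, and let $T_n^*=\sup_{g\in\mathcal A_1}T_n(g)$.
\end{definition}

By Wald's identity, $\Exp t_N=\Exp\Delta_0\Exp N$, so counting switchings is equivalent to measuring time. Asymptotic notation refers to $n\to\infty$. Implied constants may depend on the law of the durations and on the constants $c$ and $\alpha$ below.

\begin{theorem}\label{thmSparse}
Under Assumption \ref{asModel}, let $p=c/n$ with $c>0$ fixed.
\begin{itemize}
\item[(i)] $T_n(g_0)=\Theta(\log n)$.
\item[(ii)] $T_n(g_{1,J})=\Theta(n/\log n)$ for every $J>0$.
\item[(iii)] $T_n^*\le e^{O(n)}$. If there is a dwell time $\tau_0$, then there is $J_0=J_0(c,\tau_0)$ such that $T_n(g_{2,J})=e^{\Theta(n)}$ for every $J\ge J_0$.
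\end{itemize}
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{appSparse}.

\medskip
Part (i) is a standard second moment calculation, included for comparison and for use in (ii). The other two parts rest on the inequality
\begin{equation}\label{eqBranch}
e^{-c}(1+c+c^2+\dots+c^r)>1\qquad\text{for large }r,
\end{equation}
which holds for every $c>0$ because $c^j>c^j/j!$ for $j\ge2$. An agent at a jump is a source with probability about $e^{-c}$. In that event, a push brings its descendants up to depth $r$ exactly to the jump. So the agents at the jump can reproduce like a supercritical branching process.

With two jumps, two populations of size proportional to $n$ can be maintained together for an exponentially long time. With one jump, a population of size $m$ moves the average of the network by order $m/n$ per step, and it dies out with probability $e^{-\Theta(m)}$ per step. The best compromise is $m\asymp\log n$, which explains the order $n/\log n$.

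\begin{remark}
The slow solutions choose a push at the start of each interval, from the current state and graph alone. In (iii), every source outputs a one-sided limit of $g$. An arbitrarily small error in measuring its state can produce nearly the same output. From the same initial value, the choice $b=0$ gives a Filippov solution with expected half-life $O(\log n)$.
\end{remark}

\subsection{A sharp threshold for the whole class of protocols}

\begin{theorem}\label{thmThreshold}
Let Assumption \ref{asModel} hold.
\begin{itemize}
\item[(i)] If $np\to\infty$ and $\limsup np/\log n<1$, then
\[
\log T_n^*=\Big(\frac12+o(1)\Big)ne^{-np}.
\]
The same formula holds for $\log\sup_{J>0}T_n(g_{2,J})$.
\item[(ii)] If $np=\alpha\log n$ with $\alpha>1$ fixed, then $T_n^*=O(1)$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{appThreshold}.

\medskip
The expected number of sources is asymptotic to $ne^{-np}$. So the time in (i) is, on the logarithmic scale, the waiting time for a graph in which a given half of the agents contains no source. The upper bound shows that this event is essentially enough to force progress. The lower bound shows that substantially more frequent events are not: a few sources at each jump can divide the whole network again into two nearly equal parts. No dwell time is needed here, but the jump height in the lower bound depends on $n$.

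\section{Applications to convergence rates}\label{secApp}

The proof of Theorem 2 in Liu, Lu, \& Chen (2015) yields, for the blinking model, an estimate of the form
\begin{equation}\label{eqRate}
\Exp V(x(t_k))\le B_ne^{-\lambda_nk}\,V(x(0)),\qquad k\ge0,
\end{equation}
with $B_n=1$ and $\lambda_n>0$. For the linear protocol with $p=c/n$, Lemma \ref{lemLinear} below gives \eqref{eqRate} with $B_n=\sqrt{2n}$ and $\lambda_n$ bounded away from zero. This improvement does not carry over to discontinuous protocols.

\begin{corollary}
Under Assumption \ref{asModel}, let $p=c/n$. Suppose that \eqref{eqRate} holds for all non-anticipating solutions, with $1\le B_n\le n^{O(1)}$ and $\lambda_n>0$. If $g=g_{1,J}$, then $\lambda_n=O(\log^2n/n)$. If there is a dwell time and $g=g_{2,J}$ with $J\ge J_0$, then $\lambda_n\le e^{-\Omega(n)}$.
\end{corollary}

\begin{proof}
Markov's inequality gives $\Prb\{N>k\}\le\min(1,2B_ne^{-\lambda_nk})$. Summing over $k$, we get $T_n(g)\le1+(1+\log(2B_n))/\lambda_n$. Now apply Theorem \ref{thmSparse}.
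\end{proof}

The blinking simulation of Liu, Lu, \& Chen uses a translate of $g_{1,1}$, link weight $0.1$, and durations uniform on $(0,1)$. In our units the durations are uniform on $(0,0.1)$, and Assumption \ref{asModel} holds. Thus, if that network is enlarged with its mean degree held fixed, the worst-case half-life grows like $n/\log n$. Removing the jump from the protocol would reduce it to order $\log n$.

\section{Conclusion}\label{secCon}

We have determined the worst-case speed of discontinuous consensus protocols in several regimes of the directed blinking model. A fast guarantee that is uniform over the protocols holds for $p=\alpha\log n/n$ with $\alpha>1$, where typical graphs are not scrambling. For $\alpha<1$ it fails by a stretched exponential whose leading constant we have found. When the mean degree is bounded, one jump or two fixed jumps already separate the protocol from the linear one. We have not decided whether the dwell time in Theorem \ref{thmSparse}(iii) is necessary, or how high the two jumps must be.

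\bigskip
\noindent{\bf\Large References}
\begin{description}
\item Belykh, I., Belykh, V., \& Hasler, M. (2004). Blinking model and synchronization in small-world networks with a time-varying coupling, {\it Physica D}, 195, 188--206.
\item Brezis, H., \& Strauss, W. (1973). Semi-linear second-order elliptic equations in $L^1$, {\it Journal of the Mathematical Society of Japan}, 25, 565--590.
\item Ceragioli, F., De Persis, C., \& Frasca, P. (2011). Discontinuities and hysteresis in quantized average consensus, {\it Automatica}, 47, 1916--1928.
\item Cooper, C., \& Frieze, A. (2012). Stationary distribution and cover time of random walks on random digraphs, {\it Journal of Combinatorial Theory, Series B}, 102, 329--362. Numbering as in arXiv:1103.4317.
\item Costello, K., \& Vu, V. (2008). The rank of random graphs, {\it Random Structures \& Algorithms}, 33, 269--285.
\item Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord, {\it Bulletin of the American Mathematical Society}, 51, 898--902.
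\item Fagnani, F., \& Zampieri, S. (2008). Randomized consensus algorithms over large scale networks, {\it IEEE Journal on Selected Areas in Communications}, 26, 634--649.
\item Filippov, A. (1988). {\it Differential Equations with Discontinuous Righthand Sides}, Kluwer.
\item Frasca, P. (2012). Continuous-time quantized consensus: convergence of Krasovskii solutions, {\it Systems \& Control Letters}, 61, 273--278. arXiv:1107.3979.
\item Freedman, D. (1975). On tail probabilities for martingales, {\it Annals of Probability}, 3, 100--118.
\item Hale, M., \& Egerstedt, M. (2016). Convergence rate estimates for consensus over random graphs, arXiv:1610.06863.
\item Hatano, Y., \& Mesbahi, M. (2005). Agreement over random networks, {\it IEEE Transactions on Automatic Control}, 50, 1867--1872.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, {\it Journal of the American Statistical Association}, 58, 13--30.
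\item Kato, T. (1972). Schr\"odinger operators with singular potentials, {\it Israel Journal of Mathematics}, 13, 135--148.
\item Liu, B., Lu, W., \& Chen, T. (2015). Consensus in continuous-time multiagent systems under discontinuous nonlinear protocols, {\it IEEE Transactions on Neural Networks and Learning Systems}, 26, 290--301. arXiv:1311.5956.
\item Tahbaz-Salehi, A., \& Jadbabaie, A. (2008). A necessary and sufficient condition for consensus over random networks, {\it IEEE Transactions on Automatic Control}, 53, 791--795.
\item Wei, J., Yi, X., Sandberg, H., \& Johansson, K. H. (2017). Nonlinear consensus protocols with applications to quantized systems, arXiv:1704.03054.
\end{description}

\appendix

\section{Proof of Theorem \ref{thmSparse}}\label{appSparse}

Throughout this appendix, $p=c/n$ and $n$ is large.

\subsection{The linear protocol}

Put $M_k=e^{-\Delta_kL^k}$.

\begin{lemma}\label{lemLinear}
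We have $\Exp\one^{\top}M_k=\one^{\top}$, and there is a constant $\kappa\in(0,1)$ such that $\Exp W(M_ky)\le(1-\kappa)W(y)$ for all $y\in\mathbb R^n$.
\end{lemma}

\begin{proof}
The matrix $M=M_k$ is stochastic and its law is invariant under relabeling. This gives the first claim. Let $\Pi=I-\one\one^{\top}/n$. The matrix $\Exp M^{\top}\Pi M$ commutes with all permutations and annihilates $\one$, so it equals $\rho\Pi$ for some $\rho$. Taking traces,
\[
(n-1)\rho=\Exp\Big[\sum_{i,j}M_{ij}^2-\frac1n\|M^{\top}\one\|_2^2\Big]\le n\Exp\sum_jM_{1j}^2-1 .
\]
With probability bounded away from zero, $\Delta_k\ge\tau_0$ and vertex $1$ has exactly one in-neighbor, which is a source. The nonzero entries of the first row are then $e^{-\Delta_k}$ and $1-e^{-\Delta_k}$. Hence $\Exp\sum_jM_{1j}^2\le1-\kappa$ for a constant $\kappa>0$, and $\rho\le1-\kappa$.
\end{proof}

Let $k_0=\lceil2\kappa^{-1}\log n\rceil$, and let $Q$ be the product of $k_0$ successive matrices $M_k$. Then, uniformly over $y$ with $V(y)\le1$,
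\begin{equation}\label{eqMix}
\Exp V(Qy)=o(1),\qquad \Exp\max_i(Qy)_i\le\bar y+o(1).
\end{equation}
Repeated use of the first estimate gives $T_n(g_0)=O(\log n)$.

For the lower bound, start with $\lfloor n/2\rfloor$ agents at $1$ and the rest at $-1$. Independently, each agent is a source in all of the first $\lfloor\log n/(4c)\rfloor$ graphs with probability at least $n^{-1/2}$. With probability $1-o(1)$ both groups contain such an agent, and then $V$ is still $2$. This proves (i).

\subsection{Reproduction at the jumps}

\begin{lemma}\label{lemGrow}
There are positive constants $P_0,\varepsilon_0,c_0$, depending only on $c$, with the following property. Let $g=g_{2,J}$ and $x(0)\in[-1,1]^n$. Let $S^+$ and $S^-$ be fixed sets of size $m\le\varepsilon_0n$, with $x(0)=\pm1$ on $S^{\pm}$. In $\mathcal G(n,p)$, put $b=\pm1$ on the sources in $S^{\pm}$, and $b=0$ elsewhere. With probability at least $1-4e^{-c_0m}$, whenever
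\[
P\ge P_0\ \text{ on }[0,t]\qquad\text{and}\qquad\int_0^tP\ge P_0,
\]
the pushed solution has at least $m$ agents at $1$ and at least $m$ agents at $-1$ at time $t$. The assertion about $1$ also holds for $g_{1,J}$ with $S^-=\emptyset$.
\end{lemma}

\begin{proof}
{\em Step 1: good vertices.} Let $r,D,\ell,K\ge2$ be integers, and put $\varepsilon=(2D)^{-r}/(4D)$ and $\rho=r+\ell+2$. Let $\Gamma(s)$ be the set of vertices reachable from $s$ by a directed path of length at most $r$. Distances and balls in Steps 1 and 2 refer to the underlying undirected graph. Call $s$ {\em good} if
\begin{itemize}
\item[(a)] $s$ is a source;
\item[(b)] all vertices of $\Gamma(s)$ have in-degree at most $D$;
\item[(c)] from each in-neighbor of a vertex of $\Gamma(s)$, the backward walk reaches a source within $\ell$ jumps with probability at least $1-\varepsilon$;
\item[(d)] the ball of radius $\rho$ about $s$ has at most $K$ vertices.
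\end{itemize}
Put $f(s)=|\Gamma(s)|$ if $s$ is good, and $f(s)=0$ otherwise. Then $f(s)\le K$, and $f(s)$ is determined by the edges that have an endpoint at distance less than $\rho$ from $s$.

Any ball of fixed radius converges in law to the corresponding ball of the branching tree in which every vertex has independent Poisson$(c)$ numbers of new in-neighbors and new out-neighbors. In this tree, a backward walk makes finitely many jumps toward the root and then only jumps away from it. Each vertex reached by a jump away from the root is a source with probability $e^{-c}$. So, almost surely, the walk from every vertex reaches a source with probability one.

With condition (a) alone, the expectation of $f$ at the root would be the left side of \eqref{eqBranch}. By monotone convergence, we can choose $r$, then $D$, then $\ell$, then $K$, so that with all four conditions it equals $1+3\delta$ for some $\delta>0$. Hence $\Exp f(s)\to1+3\delta$.

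Every vertex $v$ is at distance less than $\rho$ from at most $K^{\rho}$ good vertices. Indeed, all vertices on a shortest path from such a good vertex to $v$ have fewer than $K$ neighbors. Changing one edge therefore changes $\sum_sf(s)$ by at most $4K^{\rho+1}$. By Lemma \ref{lemFreedman}, with probability $1-e^{-\Omega(n)}$,
\begin{equation}\label{eqGood}
\sum_sf(s)\ge(1+2\delta)n .
\end{equation}

{\em Step 2: removing conflicts.} Say that two distinct vertices $s,s'$ {\em conflict} if one of them is good and their distance is less than $\rho$, or if both are good and $\Gamma(s)\cap\Gamma(s')\ne\emptyset$. Each vertex conflicts with at most $\Lambda=3K^{\rho+1}$ others.

By invariance under relabeling, we may take $S^+$ and $S^-$ to be uniformly random disjoint sets, independent of the graph. Fix a graph satisfying \eqref{eqGood}. By Hoeffding's inequality, each of the sums $\sum_{s\in S^{\pm}}f(s)$ is at least $(1+\delta)m$ with probability $1-e^{-\Omega(m)}$.

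Draw the elements of $S^+\cup S^-$ one at a time, and take $\varepsilon_0\le1/4$. Each conflicts with an earlier one with conditional probability at most $4\varepsilon_0\Lambda$. If this happens $Y$ times, then at most $(\Lambda+1)Y$ drawn vertices conflict with another drawn vertex. For small $\varepsilon_0$, the Chernoff bound gives $K(\Lambda+1)Y\le\delta m$ with probability $1-e^{-\Omega(m)}$.

Call a drawn vertex {\em useful} if it is good and conflicts with no other drawn vertex. Outside the four exceptional events, the sets $\Gamma(s)$ of the useful $s\in S^+$ are disjoint and cover at least $m$ vertices. The same holds for $S^-$. If $S^-=\emptyset$, we simply omit its draws.

{\em Step 3: the dynamics.} Put $P_0=8Dr(2D)^r$, and let $s\in S^+$ be useful. The sources in (c) are at distance less than $\rho$ from $s$, so none of them lies in $S^-$. By \eqref{eqExcess}, every in-neighbor $j$ of a vertex of $\Gamma(s)$ has $w_j\ge-\varepsilon P$.

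For $0\le k\le r$, define $\sigma_k<t$ by $\int_0^{\sigma_k}P=4k(2D)^r$. We claim that a vertex $i$ at directed distance $k$ from $s$ satisfies $x_i=1$ on $[\sigma_k,t]$, and $w_i\ge(2D)^{-k}P$ a.e. there. This is clear for $k=0$. If it holds for $k-1$, then a.e. on $[\sigma_{k-1},t]$,
\begin{align*}
\dot x_i&=-(Lx)_i+(Aw)_i-d_iw_i\\
&\ge-2D+(2D)^{1-k}P-D\varepsilon P-Dw_i^+\ \ge\ \tfrac12(2D)^{1-k}P-Dw_i^+ .
\end{align*}
While $x_i<1$ we have $w_i^+=0$, and so $\dot x_i\ge\frac12(2D)^{-r}P$. Thus $x_i$ reaches $1$ by time $\sigma_k$ and stays there. Then $\dot x_i=0$, and the same inequality gives $w_i\ge(2D)^{-k}P$. This proves the claim, so $x(t)=1$ on $\Gamma(s)$. Useful vertices of $S^-$ are treated symmetrically.
\end{proof}

\subsection{Proof of (iii)}

{\em Lower bound.} Let $J\ge J_0=P_0\max(1,1/\tau_0)$, $P\equiv J$ and $m=\lfloor\varepsilon_0n\rfloor$. Start in $[-1,1]^n$ with at least $m$ agents at each of $\pm1$. Whenever this is still the case at time $t_k$, let $S^{\pm}$ be the first $m$ agents at $\pm1$, and use the push of Lemma \ref{lemGrow} on $[t_k,t_{k+1})$. Otherwise use $b=0$.

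By Lemma \ref{lemPush}, this defines a measurable, non-anticipating solution. At each step both populations are renewed, except with conditional probability at most $4e^{-c_0m}$. As long as they are renewed, $V=2$. Hence $\Exp N\ge e^{c_0m}/4$.

{\em Upper bound.} Fix a binary tree on $n$ vertices of depth at most $\log_2n$, directed away from its root. It has at least $n!/2^n$ labeled copies. So $\mathcal G^k$ is equal to one of them with probability at least $n!\,2^{-n}p^n(1-p)^{n^2}=e^{-O(n)}$.

The state of the root differs by at least $V/2$ from the maximum or from the minimum. If also $\Delta_k\ge\tau_0$, then Lemma \ref{lemDrop} shows that $V$ is multiplied by at most $1-e^{-O(\log^3n)}$, for every $g\in\mathcal A_1$ and every solution. It takes at most $e^{O(\log^3n)}$ such steps to halve $V$. Therefore $T_n^*\le e^{O(n)}$.

\subsection{Proof of (ii)}

The map $x\mapsto\one+\lambda(x-\one)$, for $\lambda>0$, sends solutions for $g_{1,J}$ to solutions for $g_{1,\lambda J}$. So $T_n(g_{1,J})$ does not depend on $J$.

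{\em Lower bound.} Choose $J\ge P_0$ so large that $\Prb\{\Delta_k<P_0/J\}\le n^{-2}$. Let $P(t)=J$ for $t<P_0/J$, and $P(t)=P_0$ afterwards. Then $\int_0^{\tau_1}P\le P_0(1+\tau_1)$.

Start with $m=\lceil2c_0^{-1}\log n\rceil$ agents at $1$ and the rest at $-1$. If at least $m$ agents are at $1$ at time $t_k$, let $S^+$ be the first $m$ of them, and use the push of Lemma \ref{lemGrow} with $S^-=\emptyset$. Otherwise use $b=0$. With probability at least $1-5/n$, we have $\max_ix_i(t_k)=1$ for all $k\le n$.

We next bound the drift of the average. By \eqref{eqExcess}, $0\le w\le PH\one_{S^+}$, and so
\[
\dot x=-Lx-Lw\le-Lx+P\,AH\one_{S^+}.
\]
Since $0\le e^{-sL}\le e^{\tau_1A}$ for $0\le s\le\tau_1$, it follows that
\[
\one^{\top}x(t_{k+1})\le\one^{\top}M_kx(t_k)+P_0(1+\tau_1)\,\one^{\top}e^{\tau_1A}AH\one_{S^+},
\]
where $A$ and $H$ belong to $\mathcal G^k$. The set $S^+$ is $\mathcal F_k$-measurable. By invariance under relabeling and $H\one=\one$,
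\[
\Exp[\one^{\top}e^{\tau_1A}AH\one_{S^+}\mid\mathcal F_k]=\frac mn\Exp\one^{\top}e^{\tau_1A}A\one .
\]
A walk that visits $v$ distinct vertices uses at least $v-1$ distinct edges. Let $S(\cdot,\cdot)$ denote the Stirling numbers of the second kind, and let $X$ be Poisson$(c)$. Counting walks by their pattern of repeated vertices gives
\[
\Exp\one^{\top}A^j\one\le\sum_vS(j+1,v)\,n^vp^{v-1}=\frac nc\Exp X^{j+1}.
\]
Hence $\Exp\one^{\top}e^{\tau_1A}A\one\le(n/c)\Exp[X^2e^{\tau_1X}]=O(n)$.

By Lemma \ref{lemLinear}, the nonnegative variable $\Sigma_k=\sum_i(x_i(t_k)+1)$ therefore satisfies $\Exp\Sigma_k\le2m+Ckm$ for a constant $C$. If $N\le k$ and $\max_ix_i(t_k)=1$, then $x(t_k)\ge0$, so $\Sigma_k\ge n$. For $k\le n$ we obtain
\[
\Prb\{N\le k\}\le\frac{5+2m+Ckm}{n}.
\]
This is at most $1/2$ for some $k=\Omega(n/\log n)$, which proves the lower bound.

{\em Upper bound.} Translate the jump to zero, so that $g(x)=x+J1_{\{x>0\}}$. By scaling, we may take the initial disagreement to be $1$. We show that from any state with $V\le1$, the value of $V$ is at most $1/2$ after $O(n/\log n)$ steps, with conditional probability at least $1/3$. The constant does not depend on $J$ or on the solution, so repetition bounds $\Exp N$. We write the argument for a start at time $0$.

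Once all coordinates are positive, or all are negative, the solution follows the linear protocol forever and \eqref{eqMix} applies. We may therefore assume that $x(0)\in[-1,1]^n$. Put
\begin{gather*}
u_k=x(t_k)^-,\qquad Z_k=\{i:x_i(t_k)\ge0\},\\
\sigma=\min\{k:Z_k=\emptyset\text{ or }\bar u_k\le1/32\}.
\end{gather*}
We first prove that $\Exp\sigma=O(n/\log n)$.

{\em Steps at which $Z_k$ is small.} Let $k<\sigma$ and $z=|Z_k|\le\log n$. The set $Y_k=\{j:x_j(t_k)\le-1/64\}$ has at least $n/64$ elements. Call step $k$ {\em draining} if $\Delta_k\ge\tau_0$, no vertex of $Z_k$ has an out-neighbor, and each vertex of $Z_k$ has exactly one in-neighbor, which is a source in $Y_k$. Counting the injections from $Z_k$ to $Y_k$, we see that this has conditional probability at least
\[
q_0(n/128)^zp^z(1-p)^{3nz}\ge e^{-C_1z}
\]
for a constant $C_1\ge1$.

During a draining step, the agents outside $Z_k$ form an autonomous system and remain negative. Each $i\in Z_k$ satisfies $\dot x_i\le-1/64-x_i$. Thus $Z_{k+1}\subseteq Z_k$, and every agent in $Z_{k+1}$ has moved down by at least $\tau_0/64$. So $\nu=\lceil65/\tau_0\rceil$ successive draining steps empty the set, unless $\sigma$ has occurred earlier.

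Put $\varepsilon_1=1/(2C_1\nu)$. On the event $\{k<\sigma,\ |Z_k|\le\varepsilon_1\log n\}$, we have shown that $\Prb\{\sigma\le k+\nu\mid\mathcal F_k\}\ge n^{-1/2}$. Consequently,
\begin{equation}\label{eqSmall}
\sum_k\Prb\{k<\sigma,\ |Z_k|\le\varepsilon_1\log n\}\le\sqrt n\sum_k\Prb\{k<\sigma\le k+\nu\}\le\nu\sqrt n .
\end{equation}

{\em Steps at which $Z_k$ is large.} Apply \eqref{eqKato} with $y=-x$ and $\eta=-\gamma$. Since $\gamma^-=x^-$, this gives $\frac d{dt}x^-\le-Lx^-$. Hence $r_k=M_ku_k-u_{k+1}\ge0$. By Lemma \ref{lemLinear}, $\Exp\one^{\top}r_k=\Exp\one^{\top}u_k-\Exp\one^{\top}u_{k+1}$, and so $\sum_k\Exp\one^{\top}r_k\le n$.

For $y,y'\in[0,1]^n$ we have $W(y')\le\sum_i(y_i'-\bar y)^2\le W(y)+2\|y-y'\|_1$. Therefore
\[
\Exp W(u_{k+1})\le(1-\kappa)\Exp W(u_k)+2\Exp\one^{\top}r_k ,
\]
and summation gives $\sum_k\Exp W(u_k)\le3n/\kappa$. For $k<\sigma$ we have $W(u_k)\ge|Z_k|\bar u_k^2\ge|Z_k|/32^2$. It follows that
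\[
\sum_k\Prb\{k<\sigma,\ |Z_k|>\varepsilon_1\log n\}\le\frac{3\cdot32^2\,n}{\kappa\varepsilon_1\log n}.
\]
Together with \eqref{eqSmall}, this proves $\Exp\sigma=O(n/\log n)$.

{\em Conclusion.} Choose $k_1=O(n/\log n)$ with $\Prb\{\sigma>k_1\}\le1/8$ for all the solutions considered. Apply \eqref{eqMix} to the $k_0$ steps after $\sigma$. If $Z_\sigma=\emptyset$, then $V\le1/2$ after these steps, with conditional probability $1-o(1)$. Otherwise $\bar u_\sigma\le1/32$ and $u_{\sigma+k_0}\le Qu_\sigma$. Markov's inequality then gives $\min_ix_i\ge-1/4$ after these steps, with conditional probability at least $7/8-o(1)$.

Both properties persist in time. So, with probability at least $3/4-o(1)$, at step $k_1+k_0$ either $V\le1/2$ or $\min_ix_i\ge-1/4$. The symmetry $(x,\gamma)\mapsto(-x,J\one-\gamma)$ gives the same statement with $\max_ix_i\le1/4$. Hence $V\le1/2$ at that step with probability at least $1/2-o(1)$. \qed

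\section{Proof of Theorem \ref{thmThreshold}}\label{appThreshold}

Put $d=np$ and $\mu=ne^{-d}$. Each vertex is a source independently with probability $q=(1-p)^{n-1}$. Under the hypotheses of (i), we have $nq\sim\mu$ and $n^{\Omega(1)}\le\mu=o(n/d^3)$.

Given the set $S$ of sources, the rows of $A$ indexed outside $S$ are independent, and each is conditioned to be nonzero. We call their law without this conditioning the {\em product law}.

\subsection{The lower bound in (i)}

We need a harmonic function with nearly half of its entries of each sign. The main point is to exclude large zero sets. The separate treatment of small and large supports below follows a standard method for the rank of random matrices; see Costello \& Vu (2008).

\begin{lemma}\label{lemSplit}
Assume the hypotheses of (i), and fix $\varepsilon\in(0,1/4)$. Let $C^+$ and $C^-$ be fixed disjoint sets of size at least $(\frac12-\varepsilon)n$. Except with probability $\exp\{-(\frac12-\varepsilon-o(1))\mu\}$, there is $b\in[-1,1]^n$, positive only on sources in $C^+$ and negative only on sources in $C^-$, such that $Hb$ has at least $(\frac12-\varepsilon)n$ positive entries and at least $(\frac12-\varepsilon)n$ negative entries.
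\end{lemma}

\begin{proof}
Let $m=\lceil\mu/\sqrt d\rceil=o(\mu)$. By the Chernoff bounds, except with the stated probability, $|S\cap C^{\pm}|\ge m$ and $|S|\le3\mu$. Fix such an $S$, and fix sets $S^{\pm}\subseteq S\cap C^{\pm}$ of size $m$. For $\lambda\in[0,1]$, put
\[
b^\lambda=\lambda\one_{S^+}-(1-\lambda)\one_{S^-},\qquad h^\lambda=Hb^\lambda .
\]
Since $h^0\le0\le h^1$, continuity gives a $\lambda$ for which the $\lceil n/2\rceil$-th smallest entry of $h^\lambda$ is zero. It therefore suffices to show that, except with conditional probability $e^{-\omega(\mu)}$, every $h^\lambda$ has fewer than $\varepsilon n$ zeros.

Suppose that some $h^\lambda$ has support $Z$ of size $z\le(1-\varepsilon)n$. Then $Z$ contains $S^+$ or $S^-$. The vector $h^\lambda$ vanishes on $R\setminus S$, so $Z\setminus S\subseteq U$, and $Lh^\lambda=0$ at every vertex. In particular,
\begin{equation}\label{eqZero}
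\sum_{j\in Z}a_{ij}h_j^\lambda=0\qquad\text{for all }i\notin Z\cup S .
\end{equation}
Given $S$, the law of the remaining rows has density at most $(1-q)^{-n}\le e^{2\mu}$ with respect to the product law. In each case below, we derive from \eqref{eqZero} an event whose probability under the product law is $e^{-\omega(\mu)}$. Define the constant $K$ by $(2K)^{-\varepsilon/4}=1/4$.

{\em Case 1: $z\le Kn/d$.} By \eqref{eqZero}, no vertex outside $Z\cup S$ has exactly one in-neighbor in $Z$. For a fixed $Z$, this has probability at most
\begin{equation}\label{eqUnique}
\exp\{-(n-z-3\mu)\,zp\,(1-p)^{z-1}\}.
\end{equation}
If $z\le n/d^3$, then \eqref{eqUnique} is at most $e^{-z(d-1)}$. The sum over these sets $Z$ containing $S^+$ or $S^-$ is at most
\[
2\sum_{k\ge0}\frac{n^k}{k!}e^{-(m+k)(d-1)}=2\exp\{e\mu-m(d-1)\}=e^{-\omega(\mu)} .
\]
If $n/d^3<z\le Kn/d$, then \eqref{eqUnique} is at most $\exp\{-zde^{-2K}/2\}$, and there are at most $(ed^3)^z$ sets of size $z$. The sum over these sets is at most $ne^{-n/d^3}=e^{-\omega(\mu)}$.

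{\em Case 2: $Kn/d<z\le(1-\varepsilon)n$.} Fix $Z$ and reveal the rows indexed by $Z\setminus S$. We may discard $Z$ unless $L_{Z\setminus S}$ is invertible. Let $f^\lambda$ be the unique vector that equals $b^\lambda$ on $S$, vanishes outside $Z\cup S$, and satisfies $Lf^\lambda=0$ on $Z\setminus S$. It is affine in $\lambda$ and is determined by the revealed rows. If $h^\lambda$ has support $Z$, then $h^\lambda=f^\lambda$.

Let $I$ be the set of $\lambda$ for which $f^\lambda$ has support $Z$. We may assume that $I\ne\emptyset$. By \eqref{eqZero}, the independent random affine functions
\[
\phi_i(\lambda)=\sum_{j\in Z}a_{ij}f_j^\lambda,\qquad i\notin Z\cup S,
\]
must have a common zero in $I$. There are at least $\varepsilon n/2+1$ of these functions.

Fix $\lambda\in I$, and write each $a_{ij}$ as a product of independent Bernoulli$(2p)$ and Bernoulli$(1/2)$ variables. With $B$ binomial$(z,2p)$, Lemma \ref{lemLO} and Jensen's inequality give
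\[
\Prb\{\phi_i(\lambda)=0\}\le\Exp(B+1)^{-1/2}\le(2pz)^{-1/2}\le(2K)^{-1/2}.
\]
If there is a common zero in $I$, then either all the $\phi_i$ vanish identically, or it is the unique zero of one of them. In the first case we test at a fixed point of $I$. In the second we condition on that one function and test the others at its zero. The total probability is at most $(n+1)(2K)^{-\varepsilon n/4}=(n+1)4^{-n}$. Summing over $Z$ gives $(n+1)2^{-n}=e^{-\omega(\mu)}$.
\end{proof}

Fix $\varepsilon$ and a large $n$. For each graph and each pair $C^{\pm}$ for which a vector $b$ as in Lemma \ref{lemSplit} exists, choose one. There are finitely many choices. So we can take $J$ so large that all nonzero entries of all the vectors $Hb$ satisfy the condition of Lemma \ref{lemRound}, and also $\Prb\{\Delta_k<2n/\sqrt J\}\le e^{-n}$.

Start with $\lfloor n/2\rfloor$ agents at $1$ and the rest at $-1$. At time $t_k$, let $C^{\pm}$ be the sets of agents at $\pm1$. Use the chosen $b$ with $P\equiv J$ if there is one, and use $b=0$ otherwise. By Lemmas \ref{lemRound} and \ref{lemSplit}, each step preserves the property $|C^{\pm}|\ge(\frac12-\varepsilon)n$, except with conditional probability $\exp\{-(\frac12-\varepsilon-o(1))\mu\}$. While this property holds, $V=2$. Since $\varepsilon$ is arbitrary,
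\[
\log\sup_{J>0}T_n(g_{2,J})\ge\Big(\frac12-o(1)\Big)\mu .
\]

\subsection{The upper bound in (i)}

\begin{lemma}\label{lemHalf}
Assume the hypotheses of (i), and let $C$ be a fixed set of size at most $n/2$. With probability at least $\exp\{-(\frac12+o(1))\mu\}$, the set $C$ contains no source, and every vertex can be reached from a source by a path of length at most $3\log^2n$.
\end{lemma}

\begin{proof}
We have $\Prb\{S\cap C=\emptyset\}\ge(1-q)^{n/2}=\exp\{-(\frac12+o(1))\mu\}$. Given this event, $|S|\ge\mu/3$ with probability $1-o(1)$. Fix such an $S$. We prove that each of the following holds with conditional probability $1-o(1)$, where $D_0=\lceil2\log^2n\rceil$.
\begin{itemize}
\item[(a)] More than $n/2$ vertices can be reached from $S$ within $\log_2n+6$ steps.
\item[(b)] For every $v$, the set of vertices from which $v$ can be reached within $D_0$ steps either meets $S$ or has more than $n/2$ elements.
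\end{itemize}
Together they imply the lemma.

The event in (a) is increasing, and the conditional law stochastically dominates the product law. So we may use the product law and explore outward from $S$. While at most $n/2$ vertices have been reached, a layer of size $f$ is followed by a layer of binomial size, with mean at least $(n/2)(1-e^{-pf})\ge\min(df,n)/4$. For $f\ge\mu/3$, this size is at least $\min(2f,n/8)$, except with probability $e^{-\Omega(\mu)}$. A union bound over $O(\log n)$ layers proves (a).

Suppose that (b) fails at $v$, and let $X_r$ be the set of vertices from which $v$ can be reached within $r$ steps. Since $(1+1/\log n)^{D_0}>n$, there is $r<D_0$ such that $X=X_r$ and $Y=X_{r+1}$ satisfy $|Y\setminus X|\le|X|/\log n$. Moreover, $X\cap S=\emptyset$, $|Y|\le n/2$, and all in-neighbors of vertices of $X$ lie in $Y$.

For $|X|=k$, there are at most $(en/k)^k(n+1)^{k/\log n}\le(3en/k)^k$ such pairs of sets. For each $i\in X$, the conditional probability that all its in-neighbors lie in $Y$ is at most $|Y|p(1-p)^{n/2}/(1-q)\le4kpe^{-d/2}$. So (b) fails with probability at most $\sum_{k\ge1}(12e\,d\,e^{-d/2})^k=o(1)$.
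\end{proof}

Let $g\in\mathcal A_1$, and consider a non-anticipating solution at time $t_k$. One of the sets of agents strictly above and strictly below the midpoint of the range has at most $n/2$ elements. Call it $C$. It is $\mathcal F_k$-measurable.

With conditional probability at least $q_0\exp\{-(\frac12+o(1))\mu\}$, the event of Lemma \ref{lemHalf} occurs and $\Delta_k\ge\tau_0$. Then Lemma \ref{lemDrop}, with $\delta=V/2$, shows that $V$ is multiplied by at most $1-e^{-O(\log^5n)}$. Since $\log^5n=o(\mu)$, it takes at most $e^{o(\mu)}$ such steps to halve $V$. This gives $\log T_n^*\le(\frac12+o(1))\mu$ and completes the proof of (i).

\subsection{Proof of (ii)}

Apply Lemma \ref{lemCF} to the reversed graph, and divide each stationary probability by $d_i$. After normalization, we obtain with probability $1-o(1)$ a probability vector $\pi$ with $\pi^{\top}L=0$ and $\pi_i=\Theta(1/n)$.

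For a small constant $a>0$, with probability $1-o(1)$, every set of size $k\le n/2$ has at least $adk$ entering edges and at least $adk$ leaving edges. Indeed, each of these counts is binomial$(k(n-k),p)$. For $k\le an$, the Chernoff bound makes the failure probability for one set at most $n^{-(1+a)k}$, if $a$ is small in terms of $\alpha>1$. For $k>an$, it is $e^{-\Omega(n\log n)}$. A union bound applies in both ranges. Call a graph {\em typical} if it has all these properties, including the degree bounds of Lemma \ref{lemCF}.

On a typical graph, put $\mathcal E(x)=\sum_{i,j}a_{ij}[(x_i-x_j)^+]^2$. We use the usual proof of Cheeger's inequality. Let $x_{\rm med}$ be a median of the coordinates of $x$, and let $f=(x-x_{\rm med}\one)^+$. Counting the edges that enter the level sets of $f^2$, and using the Cauchy--Schwarz inequality, we get
\[
ad\sum_if_i^2\le\sum_{i,j}a_{ij}(f_i^2-f_j^2)^+\le\mathcal E(x)^{1/2}\Big(O(d)\sum_if_i^2\Big)^{1/2}.
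\]
The same argument with leaving edges applies to $(x-x_{\rm med}\one)^-$. Hence $\mathcal E(x)\ge\Omega(d)\,W(x)$.

Now take any $g\in\mathcal A_1$ and any solution on this graph. Multiplying \eqref{eqKato} by $\pi_i$, summing, and using \eqref{eqLevel} gives
\[
\frac d{dt}\sum_i\pi_i(x_i-\ell)^+\le-\sum_{i,j}\pi_ia_{ij}1_{\{x_i>\ell\}}(\ell-x_j)^+ .
\]
Integrate over time and over $\ell\ge\min_ix_i(0)$. Since $\pi^{\top}x$ is constant, the variance of the coordinates of $x$ under $\pi$ satisfies
\[
\frac d{dt}\Var_\pi(x)\le-\sum_{i,j}\pi_ia_{ij}[(x_i-x_j)^+]^2\le-\Omega(\log n)\Var_\pi(x)\qquad\text{a.e.}
\]
Here we used that $n\Var_\pi$ and $W$ agree up to constant factors.

So, if $\mathcal G^k$ is typical and $\Delta_k\ge\tau_0$, then $W(x(t_{k+1}))\le n^{-\Omega(1)}W(x(t_k))$. Since $V^2/2\le W\le nV^2$, a bounded number of successive steps of this kind halves $V$. Each block of that length consists of such steps with probability bounded away from zero. Therefore $T_n^*=O(1)$. \qed

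\end{document}
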